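# A NOTE ON THE BEST WEIGHT FUNCTION FOR A QUADRATIC MEASURE OF DEVIATION OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Summary

Rosenblatt's quadratic tests for a two-dimensional density use a weight function which is bounded and vanishes off a rectangle. Ghorai removed the second restriction. We show that, among nonnegative symmetric weight functions with given second moments, it is the first restriction that costs local power. The weight function of least asymptotic variance is obtained from a conformal map onto an explicit region. It vanishes off an ellipse and grows like the power $-1/4$ of the distance to the edge. A bound $M$ on the weight function raises the least variance by an amount of exact order $M^{-12}$. The extremal problem is also solved in dimensions three and four.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent two-dimensional observations with a common density. For a weight function $W$ and a band width $h=h(n)$, write $W_h(x)=h^{-2}W(x/h)$ and

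$$f_n(x)=n^{-1}\sum_{j=1}^n W_h(x-X_j),\qquad T_n=nh^2\int (f_n(x)-f(x))^2a(x)\,dx .\tag{1}$$

Rosenblatt [7] used $T_n$ to test a hypothetical density $f$, and a similar statistic to test independence. He took $W$ bounded and zero outside a rectangle. Ghorai [2] allowed unbounded support but retained boundedness. We ask which of these two restrictions excludes the most powerful weight function.

The local power of both tests depends on $W$ only through the variance factor $W^{(4)}(0)=\int(W*W)^2$. Dilating $W$ merely changes the band width, so a normalization is needed. We fix the matrix $\Sigma_W$ of second moments, which governs the leading term of the bias of $f_n$. The problem is then to minimize

$$\mathcal I(W)=\mathcal J(W)(\det\Sigma_W)^{1/2},\qquad \mathcal J(W)=\int(W*W)^2,\tag{2}$$

over symmetric probability densities on $R^d$. For $d=1$, Ghosh and Huang [3] showed that the uniform density is best. We solve the problem for $d=2,3,4$, where the answer is no longer uniform.

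The closest analytic work is that of Ortega-Cerdà, Radchenko and Seip [5]. They describe the extremal functions for point evaluation in Paley–Wiener spaces by conformal maps, in the spirit of the comb functions of [1]. In particular they minimize $\mathcal J$ over densities on a given interval, and formula (13) below is an analogue of their formula (1.7). Vergara [8] treats weighted problems of the same kind. These results are one-dimensional, and the support is prescribed. Here the support is unknown, and a candidate must also satisfy an inequality everywhere outside it. That inequality, Lemma 4, is the main step.

Section 2 contains the theorems and Section 3 their proofs.

## 2. Main results

Theorems 1 and 2 use only the first of the following assumptions.

(A1) $W$ is a symmetric probability density on $R^d$ with finite second moments.

(A2) $d=2$ and $\int(1+|t|^2)W^2(t)\,dt<\infty$.

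(A3) The density $f$ is bounded, the function $a\ge0$ is bounded and integrable, and $\int a^2f^2>0$.

(A4) $h\to0$, $nh^3\to\infty$, and the observations have density $g=f+\gamma_n\eta$, where $\gamma_n=(nh)^{-1/2}$ and $\eta$ is bounded and integrable.

For $d\in\{2,3,4\}$ put

$$q=\frac{d-1}4,\qquad \beta=2\pi q,\qquad p=\frac{d+2}3 .\tag{3}$$

For $\beta/3<\theta<\beta/2$ define, with the principal logarithm,

$$\rho(\theta)=\frac{3\sin(\beta-2\theta)}{2\sin(3\theta-\beta)},\qquad \omega(\theta)=\frac i2\log\Big(1+\frac{e^{i\theta}}{\rho(\theta)}\Big).\tag{4}$$

By Lemma 1 below, $\omega$ is a simple curve from $0$ to $\infty$ in the second quadrant. Let $\Omega$ be the part of the upper half-plane between this curve and the positive real axis. Let $w$ map the open first quadrant $Q$ conformally onto $\Omega$, with $w(0)=0$ and $w(z)/z\to1$ at infinity. Set

$$\kappa=\lim_{z\to0}\frac{w(z)}{z^{p}},\qquad C=\Big(\frac p{\kappa^3}\Big)^{1/4},\qquad \phi(z)=\frac{C\sin w(z)}{(z^{d+3}w'(z))^{1/4}},\tag{5}$$

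the root being positive on the positive axis.

**THEOREM 1.** *Let $d\in\{2,3,4\}$. Then $\phi$ extends to an even entire function, and $\phi(|\xi|)$ is the characteristic function of a probability density $W_*$ on $R^d$ with the following properties.*

(i) *$W_*$ vanishes off the unit ball. Inside the ball it is positive, smooth and strictly increasing in $|x|$, and*

$$W_*(x)\sim\frac{\pi C}{(2\pi)^{(d+1)/2}\,\Gamma(1-q)}\,(1-|x|)^{-q}\qquad\text{as }|x|\uparrow1 .\tag{6}$$

(ii) *Put $v=-\phi''(0)$, so that $\Sigma_{W_*}=v\,\mathrm{Id}$. Every $W$ satisfying* (A1) *has*

$$\mathcal I(W)\ \ge\ \mathcal I_*=\frac{\pi\,v^{1+d/2}}{(4\pi)^{d/2}\,\Gamma(1+d/2)\,\kappa^3}.\tag{7}$$

*Equality holds if and only if $W(x)=|\det B|\,W_*(Bx)$ almost everywhere for some nonsingular matrix $B$.*

Thus no bounded weight function attains the minimum. The next theorem measures the loss.

**THEOREM 2.** *Let $d\in\{2,3,4\}$. Let $\mathcal I_M$ be the infimum of $\mathcal I(W)$ over all $W$ satisfying* (A1), *$\Sigma_W=v\,\mathrm{Id}$ and $W\le M$. There are constants $c_1,c_2>0$ such that, for all large $M$,*

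$$c_1M^{-12/(d-1)}\le \mathcal I_M-\mathcal I_*\le c_2M^{-12/(d-1)} .\tag{8}$$

*The upper bound is achieved by smooth weight functions of compact support.*

Now let $d=2$. Since $W_*$ is unbounded, the limit theorems of [2] and [7] do not apply to it. It does satisfy (A2), as does every bounded $W$ satisfying (A1). We therefore record the limit laws under (A2). Their proof is a routine application of a theorem of Hall [4].

Let $F_{1n},F_{2n}$ be the marginal sample distributions, and put

$$T_n'=nh^2\int\{f_n-W_h*(F_{1n}\times F_{2n})\}^2a\,dx .$$

For a product weight function this is the independence statistic of [2]. When $f$ is the density of a product $G_1\times G_2$, let

$$\mu_n'=h^2\iint\{W_h*[(\delta_{y_1}-G_1)\times(\delta_{y_2}-G_2)]\}^2(x)\,a(x)f(y)\,dx\,dy .$$

Finally let $\mu=\int af\int W^2$ and $\sigma^2=2\mathcal J(W)\int a^2f^2$. (In (6) of [2] the factor $f^2$ is printed as $f$.)

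**THEOREM 3.** *Assume* (A1)–(A4).

(i) *If $f$ has bounded continuous derivatives up to second order in the whole plane and $nh^5\to0$, then*

$$\frac{T_n-\mu}{h\sigma}\xrightarrow{\mathscr D}N\Big(\sigma^{-1}\int\eta^2a,\ 1\Big).$$

(ii) *If $f$ is a product density and both marginals of $\eta$ vanish, then $(T_n'-\mu_n')/(h\sigma)$ has the same limit.*

Fix $h(n)$ and $\Sigma_W$, and suppose $\int\eta^2a>0$. By Theorems 1 and 3, both tests have their greatest limiting power exactly when $W$ is the linear image of $W_*$ with these second moments. Its support is an ellipse. So even for testing independence the best weight function is not a product.

## 3. Proofs of the theorems

We use two facts on conformal maps onto Jordan domains ([6], Theorems 3.5, 3.6 and 3.9, in local form).

(P1) A map from a half-plane is $C^\infty$, with nonzero derivative, up to any regular $C^\infty$ boundary arc of the image.

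(P2) Suppose such a map $G$ takes $0$ to a corner at $0$ of opening $\pi\alpha$, $0<\alpha\le2$, formed by two regular analytic arcs. Then $G(\zeta)/\zeta^\alpha$ and $G'(\zeta)/\zeta^{\alpha-1}$ have finite nonzero limits at $0$.

The letter $c$ denotes positive constants which may change from line to line.

**LEMMA 1.** *We have $1+2\rho\cos\theta>0$, and $\omega$ is a simple analytic curve from $0$ to $\infty$ in the second quadrant. The map $w$ exists and is unique, and it is analytic with $w'\ne0$ on $\bar Q\setminus\{0\}$. Moreover $\kappa>0$ and, uniformly in $\bar Q$,*

$$\begin{aligned}&w(z)\sim\kappa z^p,\quad w'(z)\sim p\kappa z^{p-1}&&(z\to0),\\ &w(z)=z-\beta/4+o(1),\quad w'(z)\to1&&(z\to\infty).\end{aligned}\tag{9}$$

PROOF. Both sines in (4) are positive, and $0<\theta<3\pi/4$. For $d=2,3$ we have $\cos\theta>0$. For $d=4$ we have $\pi/2<\theta<3\pi/4$ and

$$1+2\rho\cos\theta=\frac{2\cos^2\theta}{3-4\cos^2\theta}>0 .$$

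Hence $|1+e^{i\theta}/\rho|>1$, so $\operatorname{Im}\omega>0$. Also $-\beta/4<-\theta/2<\operatorname{Re}\omega<0$. The curve is simple and regular, because $e^{-2i\omega}-1=e^{i\theta}/\rho$ has argument $\theta$.

At $\theta=\beta/3$ the function $1/\rho$ has a simple zero. So the curve is analytic at $0$ and leaves $0$ in the direction $\pi/2+\beta/3=\pi p/2$. At $\theta=\beta/2$ the function $\rho$ has a simple zero. So near infinity the curve has the form

$$\operatorname{Re}\omega+\beta/4=k(e^{-2\operatorname{Im}\omega}),$$

where $k$ is analytic at $0$ and $k(0)=0$.

Thus $\Omega$ is a Jordan domain on the sphere. A conformal map $w:Q\to\Omega$ fixing $0$ and $\infty$ exists and is unique up to a dilation of $z$. It takes the positive axis to itself, and it continues with $w'\neq0$ across both open half-axes by reflection. The first line of (9) is (P2) with $\zeta=z^2$.

Reflect $w$ in the real axis to obtain a conformal map of the right half-plane. After the inversion $w\mapsto1/(w+\beta/4)$, the boundary of its image is a regular $C^\infty$ arc near $0$. By (P1), $1/(w(1/\zeta)+\beta/4)$ is smooth up to $\zeta=0$ and has a nonzero derivative there. By symmetry its Taylor coefficients are real. After a dilation, therefore, $w(z)=z+c_0+o(1)$ with $c_0$ real, and $w'\to1$. Letting $z\to\infty$ on the imaginary axis gives $c_0=-\beta/4$. ∎

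Write $w(iy)=\omega(\theta)$ with $\theta=\theta(y)$, and let $\rho=\rho(\theta(y))$. Define

$$u=\frac{e^{iw}}{2i\sin w},\qquad \Theta=3u^2-2u^3,\qquad \phi_+=\phi u,\qquad\phi_-=\phi(1-u).$$

Since $\phi_\pm=\pm C(z^{d+3}w')^{-1/4}e^{\pm iw}/(2i)$, these two functions are analytic on $\bar Q\setminus\{0\}$. They are complex conjugates on the positive axis.

**LEMMA 2.** *The function $\phi$ extends to an even entire function which is real on the real axis and positive on the imaginary axis, with $\phi(0)=1$. For $y>0$,*

$$u(iy)=-\rho e^{-i\theta},\qquad i^{d-1}\Theta(iy)>0 .\tag{10}$$

*Moreover $|\phi_+(iy)|\sim\frac C2y^{-1-q}e^{-y}$ as $y\to\infty$, and in $\bar Q$*

$$|\phi_\pm(z)|\le c|z|^{-1-q}e^{\mp\operatorname{Im}z}\quad(|z|\ge1),\qquad \phi_\pm(z)\sim\pm\frac1{2i\kappa z^p}\quad(z\to0).\tag{11}$$

PROOF. The estimates and the limit $\phi(z)\to1$ at $0$ follow from (9), since $(d+3)/4=1+q$ and $(d+3)+(p-1)=4p$.

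As $u=1/(1-e^{-2iw})$, the first part of (10) follows from (4). The addition formula for the sine then gives

$$3-2u(iy)=\frac{3\sin\theta}{\sin(3\theta-\beta)}\,e^{-i(\beta-2\theta)} .$$

Hence $\Theta(iy)$ is a positive multiple of $e^{-i\beta}=i^{1-d}$.

Next, $u(1-u)=1/(4\sin^2w)$ and $u'=iw'/(2\sin^2w)$. Therefore

$$\Theta'=\frac{3iw'}{4\sin^4w},\qquad \phi^4=\frac{3iC^4}{4z^{d+3}\Theta'} .$$

Differentiating (10) shows that $i^d\Theta'(iy)$ is real. So $\phi^4(iy)$ is real and nonzero. Since $\phi(iy)$ is continuous and tends to $1$ as $y\to0$, it is positive. Reflection in both axes extends $\phi$ to an even function on the punctured plane, and the singularity at $0$ is removable. ∎

Let $\Lambda_m(z)=z^{-m}J_m(z)$, where $J_m$ is the Bessel function, and let $\lambda=d/2-1$. We recall the following facts [9]:

$$\Lambda_m'(z)=-z\Lambda_{m+1}(z),\qquad|\Lambda_m(z)|\le c(1+|z|)^{-m-1/2}e^{|\operatorname{Im}z|}.$$

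The function $\Lambda_m(iy)$ is a power series in $y^2$ with positive coefficients, and it is asymptotic to $(2\pi)^{-1/2}y^{-m-1/2}e^y$. The inverse Fourier transform of a radial function $k(|\xi|)$ is

$$(2\pi)^{-d/2}\int_0^\infty k(r)\Lambda_\lambda(r|x|)\,r^{d-1}dr .\tag{12}$$

**LEMMA 3.** *The function $\Phi(\xi)=\phi(|\xi|)$ is the characteristic function of a probability density $W_*$ which vanishes off the unit ball. For $|x|<1$,*

$$W_*(x)=2(2\pi)^{-d/2}\int_0^\infty|\phi_+(iy)|\sin(\beta-\theta(y))\,\Lambda_\lambda(iy|x|)\,y^{d-1}dy,\tag{13}$$

*and Theorem* 1(i) *holds.*

PROOF. By (11), $|\phi(z)|\le c(1+|z|)^{-1-q}e^{|\operatorname{Im}z|}$ in the whole plane. By the Paley–Wiener–Schwartz theorem, $\Phi$ is the Fourier transform of a radial distribution $W_*$ supported in the closed unit ball.

Let $\psi$ be a real, smooth, radial function supported in $|x|\le s<1$, and put $k(z)=\int\psi(x)\Lambda_\lambda(z|x|)\,dx$. Then $k(z)=O((1+|z|)^{-N}e^{s|\operatorname{Im}z|})$ for every $N$, and

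$$\langle W_*,\psi\rangle=2(2\pi)^{-d/2}\operatorname{Re}\int_0^\infty\phi_+(r)k(r)r^{d-1}dr .$$

By (11) and $p<d$, the path may be turned to the imaginary axis. Since $i^d=ie^{i\beta}$, (10) gives

$$\operatorname{Re}(i^d\phi_+(iy))=|\phi_+(iy)|\sin(\beta-\theta).$$

Thus, in the open ball, $W_*$ equals the right side of (13). Call this function $W^\circ$, and put $W^\circ=0$ elsewhere.

We have $0<\beta-\theta<2\beta/3\le\pi$. So in the ball $W^\circ$ is a power series in $|x|^2$ with positive coefficients. For large $y$ and $|x|$ near $1$, the integrand in (13) is asymptotic to

$$\tfrac C2(2\pi)^{-1/2}\sin(\pi q)\,y^{q-1}e^{-(1-|x|)y}.$$

Together with $\Gamma(q)\sin\pi q=\pi/\Gamma(1-q)$, this proves (6) for $W^\circ$. As $q<1$, $W^\circ$ is integrable.

It remains to exclude a part carried by the unit sphere. The radial distribution $W_*-W^\circ$ is supported there, so its Fourier transform is a finite sum $\sum c_jr^j\Lambda_\lambda^{(j)}(r)$, where $r=|\xi|$. By the asymptotics of Bessel functions, such a sum is $o(r^{-2q})$ only if it is zero. Now $\phi(r)=O(r^{-1-q})=o(r^{-2q})$. The transform of $W^\circ$ is also $o(r^{-2q})$, by the same asymptotics and the Riemann–Lebesgue lemma. Hence $W_*=W^\circ$, and its integral is $\phi(0)=1$. ∎

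The next lemma is the condition for optimality. Put

$$b=\frac{\pi}{8(4\pi)^{d/2}\,\Gamma(1+d/2)\,\kappa^3}.$$

**LEMMA 4.** *The function $U=W_**W_**W_*$ is twice continuously differentiable. It satisfies $U(x)=U(0)-b|x|^2$ for $|x|\le1$, and $U(x)>U(0)-b|x|^2$ for $|x|>1$.*

PROOF. Since $\Phi^3$ is integrable, $U$ is continuous. Regard it as a function of $s=|x|$, and let $\mathcal D=s^{-1}d/ds$. By (12), for $j=0,1,2$ and $s>0$,

$$\mathcal D^jU(s)=(-1)^j(2\pi)^{-d/2}\int_0^\infty\phi^3(r)\Lambda_{\lambda+j}(rs)\,r^{d-1+2j}dr .\tag{14}$$

The integrand is $O(r^{j-3-q})$ locally uniformly in $s$, so these functions are continuous. Let $\mathcal C_\varepsilon$ be the path which follows the quarter circle from $\varepsilon$ to $i\varepsilon$ and then the imaginary axis to $i\infty$.

*Step 1: $0<s<1$.* On the positive axis, $\phi^3$ is twice the real part of $\phi^3\Theta=\phi_+^3+3\phi_+^2\phi_-$. For $|z|\ge1$ in $\bar Q$ this function is $O(|z|^{-3-3q}e^{-\operatorname{Im}z})$. In (14) with $j=1$, the integral over $(\varepsilon,\infty)$ therefore equals

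$$2\operatorname{Re}\int_{\mathcal C_\varepsilon}\phi^3\,\Theta\,\Lambda_{\lambda+1}(zs)\,z^{d+1}dz .$$

By (10), the integral along the imaginary axis is purely imaginary. On the quarter circle, (11) gives $\phi^3\Theta\sim1/(4i\kappa^3z^{d+2})$. So the displayed expression tends to $\pi\Lambda_{d/2}(0)/(4\kappa^3)$ as $\varepsilon\to0$. Since $\Lambda_{d/2}(0)=2^{-d/2}/\Gamma(1+d/2)$, we obtain $\mathcal DU=-2b$ on $(0,1)$. This proves the equality in the lemma and the smoothness of $U$.

*Step 2: $1<s<3$.* Let $Y=\mathcal D^2U$. It is continuous and vanishes for $s\le1$. It also vanishes for $s\ge3$, because $U$ does. We show that $Y>0$ on $(1,3)$ by a maximum principle.

Put $m=\lambda+2$ and $\mathcal H(z)=\frac12z^{-m}H^{(1)}_m(z)$, where $H_m^{(1)}$ is the Hankel function. We use these standard properties [9]:

- $2\operatorname{Re}\mathcal H=\Lambda_m$ on the positive axis, and $i^{d+3}\mathcal H(iy)>0$ for $y>0$;
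- $\mathcal H(z)=O(|z|^{-m-1/2}e^{-\operatorname{Im}z})$ at infinity in $\bar Q$;
- $\mathcal H(z)\sim-ic\,z^{-d-2}$ at $0$.

Define

$$R(z,s)=3\phi\phi_+\phi_-\,\mathcal H(zs)+\phi_+^3\,\Lambda_m(zs).$$

Since $\phi^3=\phi_+^3+\phi_-^3+3\phi\phi_+\phi_-$, we have $2\operatorname{Re}R=\phi^3\Lambda_m(zs)$ on the positive axis. At infinity in $\bar Q$,

$$Rz^{d+3}=O\big(|z|^{-1-q}e^{-\min(s-1,\,3-s)\operatorname{Im}z}\big).$$

Hence (14) becomes

$$(2\pi)^{d/2}Y(s)=\int_0^\varepsilon\phi^3\Lambda_m(rs)\,r^{d+3}dr+2\operatorname{Re}\int_{\mathcal C_\varepsilon}R(z,s)\,z^{d+3}dz .$$

The exponential decay permits differentiation in $s$. By Bessel's equation, the operator

$$\mathcal L=\frac{d^2}{ds^2}+\frac{d+3}s\frac d{ds}$$

multiplies both $\Lambda_m(zs)$ and $\mathcal H(zs)$ by $-z^2$. We apply $\mathcal L$ and examine the three pieces as $\varepsilon\to0$.

The integral over $(0,\varepsilon)$ tends to $0$.

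On the quarter circle, (11) gives $-Rz^{d+5}\sim ic\,z^{3-2p}$. Its integral tends to $0$ for $d=2,3$, where $p<2$. It tends to $-\pi c/2<0$ for $d=4$, where $p=2$.

On the imaginary axis, $-Rz^{d+5}dz=i^dR\,y^{d+5}dy$. We have $\phi\phi_+\phi_-=\phi^3(u-u^2)$ and $i^d\mathcal H(iys)=i|\mathcal H(iys)|$. So (10) gives

$$\operatorname{Re}(i^dR)=-\phi^3(iy)\Big\{3\rho\sin\theta\,(1+2\rho\cos\theta)\,|\mathcal H(iys)|+\rho^3\sin(3\theta-\beta)\,\Lambda_m(iys)\Big\}.$$

This is strictly negative by Lemmas 1 and 2.

It follows that $\mathcal LY<0$ on $(1,3)$. At an interior minimum of $Y$ we would have $\mathcal LY\ge0$. Since $Y(1)=Y(3)=0$, we conclude that $Y>0$ on $(1,3)$. Consequently $\mathcal DU>-2b$ for all $s>1$, and integration from $1$ gives the inequality. ∎

### 3.1. *Proof of Theorem* 1

Only (ii) remains. Let $W$ satisfy (A1). Its characteristic function $\hat W$ is real, and $\mathcal J(W)=(2\pi)^{-d}\int\hat W^4$, both sides being possibly infinite. With $\Psi=\hat W-\Phi$,

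$$\hat W^4=\Phi^4+4\Phi^3\Psi+\tfrac23\Psi^2(3\Phi+\Psi)^2+\tfrac13\Psi^4 .$$

By Fourier inversion and Lemma 4,

$$(2\pi)^{-d}\int\Phi^3\Psi=\int U(W-W_*)\ge-b(\operatorname{tr}\Sigma_W-dv).$$

Hence

$$\mathcal J(W)+4b\operatorname{tr}\Sigma_W\ \ge\ \mathcal J(W_*)+4bdv+\tfrac13(2\pi)^{-d}\int\Psi^4 .\tag{15}$$

Applied to $t^{-d}W_*(x/t)$, this shows that $t^{-d}\mathcal J(W_*)+4bdvt^2$ is least at $t=1$. Therefore

$$\mathcal J(W_*)=8bv,\qquad \mathcal I(W_*)=8bv^{1+d/2}=\mathcal I_* .\tag{16}$$

The functional $\mathcal I$ is invariant under nonsingular linear maps, so we may assume $\Sigma_W=v\,\mathrm{Id}$. Then (15) gives

$$\mathcal I(W)-\mathcal I_*\ \ge\ \tfrac13(2\pi)^{-d}\,v^{d/2}\int\Psi^4 .\tag{17}$$

This proves (7) and identifies the cases of equality. ∎

### 3.2. *Proof of Theorem* 2

Fix a smooth radial probability density $\chi$ which is positive in the open unit ball and zero elsewhere, with $\Sigma_\chi=\tau\,\mathrm{Id}$. Put $\chi_\varepsilon(x)=\varepsilon^{-d}\chi(x/\varepsilon)$ and $W^\varepsilon=W_**\chi_\varepsilon$. By (6), for small $\varepsilon$ there are constants $c_3,c_4>0$ with

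$$\sup W^\varepsilon\le c_3\varepsilon^{-q},\qquad W^\varepsilon(x)\ge c_4\varepsilon^{-q}\quad\text{for }|x|=1 .\tag{18}$$

*Upper bound.* We have $\hat\chi^4(\xi)=1-2\tau|\xi|^2+O(\min(|\xi|^2,|\xi|^4))$ and $\phi^4(r)r^{d-1}=O((1+r)^{-4})$. Hence

$$\mathcal J(W^\varepsilon)=\mathcal J(W_*)-2\tau\varepsilon^2(2\pi)^{-d}\int|\xi|^2\Phi^4+O(\varepsilon^3).$$

By Lemma 4,

$$(2\pi)^{-d}\int|\xi|^2\Phi^4=-\Delta(U*W_*)(0)=-\int W_*\,\Delta U=2db .$$

Using (16), we find that the terms in $\varepsilon^2$ cancel:

$$\mathcal I(W^\varepsilon)=(8bv-4db\tau\varepsilon^2)(v+\tau\varepsilon^2)^{d/2}+O(\varepsilon^3)=\mathcal I_*+O(\varepsilon^3).$$

A dilation by a factor tending to $1$ restores the second moments $v\,\mathrm{Id}$ without changing $\mathcal I$. Choose $\varepsilon$ so that $2c_3\varepsilon^{-q}=M$. The dilated function is then at most $M$ for large $M$. Since $3/q=12/(d-1)$, the upper bound follows.

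*Lower bound.* Let $W\le M$ and $\Sigma_W=v\,\mathrm{Id}$, and choose $\varepsilon$ so that $c_4\varepsilon^{-q}=2M$. Let $\psi$ be the convolution of $\chi_\varepsilon$ with the uniform distribution on the unit sphere. Then $\int\psi W\le M$, whereas $\int\psi W_*\ge2M$ by (18).

Also $|\hat\psi(\xi)|\le c|\xi|^{-2q}|\hat\chi(\varepsilon\xi)|$ and $8q/3<d$, so $\|\hat\psi\|_{4/3}\le c\varepsilon^{2q-3d/4}$. By Hölder's inequality,

$$M\le\int\psi(W_*-W)\le c\,\varepsilon^{2q-3d/4}\|\Psi\|_4 .$$

Thus $\|\Psi\|_4\ge c\varepsilon^{3d/4-3q}=c\varepsilon^{3/4}$. Now (17) gives $\mathcal I(W)-\mathcal I_*\ge c\varepsilon^3$. ∎

### 3.3. *Proof of Theorem* 3

Hall's theorem ([4], Theorem 1) is as follows. Let $H=H_n$ be a symmetric, square integrable kernel with $\mathrm E\,H(y,X_1)=0$, and let $G(y,y')=\mathrm E\,H(y,X_1)H(y',X_1)$. If

$$\frac{\mathrm E\,G^2+n^{-1}\mathrm E\,H^4}{(\mathrm E\,H^2)^2}\to0,\tag{19}$$

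then $n^{-1}\sum_{i\ne j}H(X_i,X_j)$ is asymptotically normal with mean $0$ and variance $2\mathrm E\,H^2$. The law of $X_1$ may depend on $n$, since $X_1$ can be written as a function of a uniform variable.

(i) Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(a\,dx)$. Put

$$\zeta_y=W_h(\cdot-y)-W_h*g,\qquad H(y,y')=h^2\langle\zeta_y,\zeta_{y'}\rangle,\qquad r_n=W_h*g-f .$$

Then

$$T_n=n^{-1}\sum_{i,j}H(X_i,X_j)+2h^2\sum_i\langle\zeta_{X_i},r_n\rangle+nh^2\|r_n\|^2 .\tag{20}$$

Since $r_n=\gamma_nW_h*\eta+O(h^2)$ and $h^2=o(\gamma_n)$, the last term is $h\|\eta\|^2+o(h)$. For any $\psi$,

$$\mathrm E\langle\zeta_{X_1},\psi\rangle^2\le c\int(W_h*(a\psi))^2\le c\|\psi\|^2 .\tag{21}$$

So the middle term of (20) has mean $0$ and variance $O(h^3)$.

Uniformly in $y,y'$ we have $H=L+O(h^2)$, where

$$0\le L(y,y')=\int W(t)\,W\Big(t+\frac{y-y'}h\Big)a(y+ht)\,dt\le c\,(W*W)\Big(\frac{y-y'}h\Big).$$

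The function $W*W$ is bounded and integrable. The terms $i=j$ in (20) therefore have variance $O(1/n)$. By symmetry and (A2), their mean is $\mu+O(\gamma_n+h^2)$. Hence they contribute $\mu+o_p(h)$.

Substitute $y'=y+ht'$ in $\mathrm E\,L^2$. Continuity of translation in $L^1$ and dominated convergence give

$$h^{-2}\,\mathrm E\,H^2\to\mathcal J(W)\int a^2f^2 .$$

As $H$ is bounded and $\sup_y\mathrm E|H(y,X_1)|=O(h^2)$, we have $\mathrm E\,H^4=O(h^2)$, $\sup|G|=O(h^2)$ and $\mathrm E|G|=O(h^4)$. The ratio in (19) is thus $O(h^2+1/(nh^2))$, and (i) follows.

(ii) The marginal distributions of $X_1$ are $G_1$ and $G_2$. Put

$$\alpha_y=W_h*[(\delta_{y_1}-G_1)\times G_2+G_1\times(\delta_{y_2}-G_2)],\qquad Z_n=W_h*[(F_{1n}-G_1)\times(F_{2n}-G_2)].$$

Then $\mathrm E\,\alpha_{X_1}=0$ and

$$f_n-W_h*(F_{1n}\times F_{2n})=n^{-1}\sum_i(\zeta_{X_i}-\alpha_{X_i})+\gamma_nW_h*\eta-Z_n .$$

Expand $\mathrm E\|Z_n\|^2$ as a sum over four indices. A term vanishes if some index occurs only once, and each term is $O(n^{-4}h^{-2})$. So $\mathrm E\|Z_n\|^2=O(n^{-2}h^{-2})$. By the Schwarz inequality, omitting $Z_n$ changes $T_n'$ by $O_p(n^{-1/2})=o_p(h)$.

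What remains has the form (20), with $\zeta_y-\alpha_y$ in place of $\zeta_y$ and $\gamma_nW_h*\eta$ in place of $r_n$. Call its kernel $H'$. By Jensen's inequality, (21) also holds for $\alpha_{X_1}$. So the last two terms behave as before. The function $H'(y,y)$ is bounded and has mean $\mu_n'+O(\gamma_n)$, so the terms $i=j$ contribute $\mu_n'+o_p(h)$.

Finally, (A2) and the Schwarz inequality show that the marginals of $W$ are square integrable. Minkowski's inequality then gives $\sup_y\|\alpha_y\|^2=O(1/h)$. By (21), the degenerate kernel $H'-H$ has second moment $O(h^3)$. The sums over $i\ne j$ for $H'$ and $H$ therefore differ by $o_p(h)$. The treatment of this sum in (i) used no smoothness of $f$, so (ii) follows. ∎

## 4. Concluding remarks

Among nonnegative symmetric weight functions with given second moments, unbounded support brings no gain in local power, whereas unbounded values do. Nonnegativity is essential. Multiplying a normal characteristic function by a smooth even cutoff, equal to $1$ near $0$, preserves the second moments and can make $\mathcal J$ arbitrarily small.

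The numerical gain in the plane is modest. The normal density has $\mathcal I=1/(8\pi)\approx0.0398$. The uniform density on a square has $\mathcal I=1/27\approx0.0370$, and that on a disc has $\mathcal I=(1-16/(3\pi^2))/(4\pi)\approx0.0366$. The classical extremal property of the Epanechnikov kernel, applied to $W*W$, gives $\mathcal I_*\ge1/(9\pi)\approx0.0354$. By Theorem 2, the loss caused by a bound on $W$ decreases very rapidly as the bound grows.

For $d=3,4$ the density $W_*$ is not square integrable, and $\mathcal I_*$ is approached by the smooth weight functions of Theorem 2. For $d=1$ the construction degenerates to $w(z)=z$ and $\phi(z)=\sin z/z$, which is the solution of [3]. It does not apply for $d\ge5$, where $q\ge1$.
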